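\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Multistage Portfolio Optimization: Strong Duality\\ in Arbitrary Conic Market Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that strong duality holds for set-valued portfolio optimization in every conic market model, as long as the utility is real-valued. The probability space is arbitrary, time is discrete or continuous, arbitrage is allowed, and the dual optimum is attained by martingales. Bassett and L\^e obtained this duality for arbitrage-free markets on a finite probability space.

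We then determine the limits of the result. With three or more assets, a component-wise utility has no duality gap in all arbitrage-free markets if and only if it is real-valued. With two assets, absence of arbitrage also suffices for utilities defined on half-lines. Finally, we characterize the smooth component-wise utilities for which the duality holds without taking a closure in the utility space.
\end{abstract}

\section{Introduction}

Kabanov's conic market model \cite{K99} describes proportional transaction costs by recording portfolios in physical units. When no asset serves as a numeraire, it is natural to let utility be a vector as well, and to optimize in a complete lattice of sets \cite{Ham09}. Bassett and L\^e \cite{BL} applied the Lagrange duality of Hamel and L\"ohne \cite{HL} to this problem and proved strong duality for finitely many periods. They assume a finite probability space, no arbitrage, and a smooth, real-valued, component-wise utility with Inada conditions. Hamel and Wang \cite{HW} treat one period, also on a finite space.

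On an infinite probability space, no arbitrage is a weak hypothesis. The cone of attainable portfolios need not be closed, and consistent pricing processes need not exist \cite{Sch04,KM}. The usual response is to assume more. Hamel, Rudloff and Zhou \cite{HRZ} solve the vector-valued primal problem under robust no arbitrage, for utilities on a half-line that are bounded above. For a scalar multivariate utility, Campi and Owen \cite{CO} assume a strictly consistent pricing process and use finitely additive dual variables; see also \cite{CMS} for two assets in discrete time. The general theory of Pennanen and Perkki\"o closes the duality gap under conditions of no-arbitrage and asymptotic elasticity type \cite{PP1}, or under constraint qualifications \cite{PP2}.

We improve the theorem of \cite{BL} in three steps.
\begin{enumerate}
\item For real-valued concave utilities, strong duality and dual attainment need no hypothesis on the market, and no smoothness, separability or growth condition on the utility (Theorem \ref{thm:main}).
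\item If a coordinate of the utility takes the value $-\infty$, there is an arbitrage-free market with a duality gap whenever there are at least three assets. For two assets and utilities on half-lines, there is no such market (Theorem \ref{thm:class}). In both cases the dual variables are true martingales.
\item The dual set consists of attained values, and the primal problem has a solution, in all viable markets exactly when all coordinates of the utility have reasonable asymptotic elasticity at \emph{the same} end of the real line (Theorem \ref{thm:attain}).
\end{enumerate}
The first step uses classical tools: Rockafellar's duality for integral functionals on $L^\infty$ \cite{Roc}, as applied to stochastic programs in \cite{RW} and to frictionless markets in \cite{BF}. What makes them effective here is that, in physical units, bounded trades already determine the dual variables, however irregular the prices are. The second and third steps need different arguments. For a scalar utility, R\'asonyi and Stettner \cite{RS} showed that an elasticity condition at either end gives existence in discrete time. The third step shows that imposing their condition on each coordinate separately is not enough.

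Section 2 reviews the market model and set optimization. Section 3 formulates the primal problem and Section 4 its dual. Section 5 contains the main results. Section 6 constructs the markets that prove their sharpness.

\section{Preliminaries}

\subsection{Conical Market Model}

Fix $d\ge2$ and an arbitrary filtered probability space $(\Omega,\F,(\F_t)_{t=0}^T,\PP)$ with $\F=\F_T$. We write $e^i$ for the unit vectors and $\one=\sum_ie^i$. Inequalities between vectors are coordinate-wise, and $w\gg0$ means that all coordinates are positive.

\begin{definition}
A \emph{bid-ask process} is an adapted matrix process $(\pi_t^{ij})$ with $\pi_t^{ij}>0$, $\pi_t^{ii}=1$ and $\pi_t^{ij}\le\pi_t^{ik}\pi_t^{kj}$. The \emph{solvency cone} $K_t$ is generated by the vectors $e^i$ and $\pi_t^{ij}e^i-e^j$.
\end{definition}

Its positive polar cone is
\[
K_t^+=\{y\in\R^d_+: y^j\le\pi_t^{ij}y^i\text{ for all }i,j\},
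\]
so every nonzero $y\in K_t^+$ satisfies $y\gg0$. The portfolios attainable from zero form the cone
\[
A_T=-L^0(\F_0;K_0)-\dots-L^0(\F_T;K_T).
\]
We denote its closure in probability by $\bar A_T$. The market satisfies \emph{no arbitrage} if $A_T\cap L^0(\R^d_+)=\{0\}$.

Time is discrete unless stated otherwise, but Theorem \ref{thm:main} also covers $t\in[0,T]$. In that case the filtration satisfies the usual conditions and $\pi$ is c\`adl\`ag. The cone $A_T$ then consists of the terminal values of the finite-variation processes
\[
\vartheta_t=\sum_{i,j}\int_{[0,t]}(e^j-\pi_s^{ij}e^i)\,dL_s^{ij}-R_t
\]
that satisfy $\vartheta_t+a\one\in K_t$ for all $t$ and some constant $a$. Here $L^{ij}$ and the coordinates of $R$ are adapted, right-continuous, nondecreasing and zero at $0-$. In continuous time we put $\bar A_T=A_T$.

\begin{definition}
Let $\Z$ be the convex cone of martingales $Z$ with $Z_t\in K_t^+$ a.s.\ for each $t$. It contains $0$. We call $Z\in\Z$ a \emph{consistent pricing process} if $Z_T\ne0$ a.s.
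\end{definition}

Let $B\subseteq A_T\cap L^\infty$ be the convex cone generated by the elementary trades
\[
-e^i1_G,\qquad \frac{e^j-\pi_t^{ij}e^i}{1+\pi_t^{ij}}\,1_G,\qquad G\in\F_t,\quad 0\le t\le T.
\]
Testing against these generators gives the following, in discrete or continuous time.

\begin{lemma}\label{lem:polar}
If $Y\in L^1(\R^d)$ and $\E\ip YX\le0$ for all $X\in B$, then $Z_t=\E[Y|\F_t]$ belongs to $\Z$.
\end{lemma}

We use three published facts. For a discrete-time martingale $Z$, let $\mathcal M$ be the space of sums $\sum_{t=1}^T\ip{H_{t-1}}{Z_t-Z_{t-1}}$ with $H$ adapted. First, if $M\in\mathcal M$ and $M^-\in L^1$, then $M\in L^1$ and $\E M=0$ \cite{JS}. Second, $\mathcal M$ and $\mathcal M-L^0_+$ are closed in probability \cite[Sections 6.8--6.9]{DS}. Third, by Koml\'os' theorem \cite{Kom}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge a.s.\ to an integrable limit.

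\begin{lemma}\label{lem:budget}
Let $Z\in\Z$ and $f(X)=\ip{Z_T}X$.
\begin{enumerate}
\item[(a)] In discrete or continuous time, if $X\in\bar A_T$ and $f(X)^-\in L^1$, then $f(X)\in L^1$ and $\E f(X)\le0$.
\item[(b)] In discrete time, if $X_n\in\bar A_T$ converge a.s.\ to $X$ and $(f(X_n))$ is bounded in $L^1$, then $\E f(X)\ge\limsup_n\E f(X_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In discrete time, let $\vartheta_t=\xi_0+\dots+\xi_t$ with $\xi_t\in-L^0(\F_t;K_t)$. Then
\[
f(\vartheta_T)=\sum_{t=1}^T\ip{\vartheta_{t-1}}{Z_t-Z_{t-1}}+\sum_{t=0}^T\ip{Z_t}{\xi_t}\in\mathcal M-L^0_+.
\]
By closedness, every $X\in\bar A_T$ has $f(X)=M-c$ with $M\in\mathcal M$ and $c\ge0$. If $f(X)^-$ is integrable, so is $M^-$. Hence $\E M=0$, $c\in L^1$ and $\E f(X)=-\E c\le 0$.

In continuous time, right-continuity gives $Z_t\in K_t^+$ for all $t$ simultaneously. Integration by parts yields
\[
0\le\ip{Z_t}{\vartheta_t+a\one}=a\ip{Z_0}\one+\int_{(0,t]}\ip{\vartheta_{s-}+a\one}{dZ_s}+\int_{[0,t]}\ip{Z_s}{d\vartheta_s}.
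\]
The last term is nonpositive. The other two therefore form a nonnegative local martingale, hence a supermartingale. Taking expectations at $T$ proves the claim.

(b) Pass to a subsequence along which $\E f(X_n)$ tends to the upper limit $\ell$. Write $f(X_n)=M_n-c_n$ as above, so that $\E c_n\to-\ell$. Along a further subsequence, the Ces\`aro means of $c_n$ converge a.s.\ to some $c\ge0$ with $\E c\le-\ell$. The means of $M_n$ converge to $f(X)+c$, which lies in $\mathcal M$ and is integrable by Fatou's lemma. Thus $\E f(X)=-\E c\ge\ell$.
\end{proof}

\subsection{Set Optimization}

Let $C\subseteq\R^m$ be a closed convex pointed cone, with positive polar $C^+$. The sets $D\subseteq\R^m$ with $D=\operatorname{cl}\operatorname{conv}(D+C)$ form a complete lattice under $\supseteq$ \cite{Ham09}. Infima are closed convex hulls of unions, and suprema are intersections. By separation, every nonempty such $D$ satisfies
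\begin{equation}\label{eq:sep}
D=\bigcap_{w\in C^+\setminus\{0\}}\Big\{z:\ip wz\ge\inf_{z'\in D}\ip w{z'}\Big\}.
\end{equation}

\begin{definition}
Let $F$ map a feasible set into this lattice. A feasible $X$ is a \emph{minimizer} if no feasible $X'$ has $F(X')\supsetneq F(X)$. A \emph{solution} is a set of minimizers over which the infimum of $F$ equals its infimum over the whole feasible set.
\end{definition}

\section{Problem Formulation}

Fix an endowment $x_0\in\R^d$. Throughout, the utility $U$ satisfies one of the following assumptions.

\begin{assumption}\label{as:real}
$U:\Omega\times\R^d\to\R^m$ is integrable in $\omega$ for each $x$, and $\ip w{U(\omega,\cdot)}$ is concave for each $\omega$ and each $w\in C^+$.
\end{assumption}

\begin{assumption}\label{as:comp}
$m=d$, $C=\R^d_+$ and $U(x)=(u_1(x^1),\dots,u_d(x^d))$. Each $u_i:\R\to[-\infty,\infty)$ is concave, finite near $+\infty$, and strictly increasing where it is finite. The ratio $u_i(x)/x$ tends to $0$ as $x\to\infty$ and to $\infty$ as $x\to-\infty$. The endowment lies in the interior of $\dom U$, the set where $U$ is finite.
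\end{assumption}

\begin{assumption}\label{as:BL}
Assumption \ref{as:comp} holds, and each $u_i$ is real-valued, strictly concave and differentiable, with $u_i(0)=0$.
\end{assumption}

Up to normalization, Assumption \ref{as:BL} describes the utilities of \cite{BL}. It implies both of the others.

Put $F(X)=\E[-U(X)]+C$ if $U(X)$ is integrable, and $F(X)=\emptyset$ otherwise. The portfolio problem is
\begin{equation}\tag{$\mathcal P$}\label{P}
\text{minimize }F(X)\quad\text{subject to }X\in x_0+A_T,
\end{equation}
and its infimum is denoted by $\bar p$. The \emph{relaxed problem} has $\bar A_T$ in place of $A_T$. The two problems coincide when $A_T$ is closed, for instance under robust no arbitrage \cite{Sch04} or the weaker condition of \cite{KM}. For $w\in C^+\setminus\{0\}$ let
\[
s(w)=\sup\{\ip w{\E U(X)}:X\in x_0+A_T,\ U(X)\in L^1\}.
\]

\section{Duality in Set Optimization}

For $w\in C^+\setminus\{0\}$ and $Z\in\Z$ define
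\[
V_w(y)=\sup_{x\in\dom U}\{\ip w{U(x)}-\ip yx\},\qquad J(Z,w)=\E V_w(Z_T)+\E\ip{Z_T}{x_0}.
\]
The supremum may be restricted to rational points in the interior of $\dom U$, so $V_w$ is measurable. Taking $x=x_0$ shows that $J$ is well defined in $(-\infty,\infty]$. The dual problem is to find
\begin{equation}\tag{$\mathcal D$}\label{D}
\bar d=\bigcap_{Z\in\Z,\ w\in C^+\setminus\{0\}}h(Z,w),\qquad h(Z,w)=\{z:\ip wz\ge-J(Z,w)\}.
\end{equation}
For $x_0=0$ this is the Lagrange dual computed in \cite{BL}, with $y^*=Z_T$ and $z^*=w$. For other endowments $x_0+A_T$ need not be a cone, and the term $\E\ip{Z_T}{x_0}$ must be included. \emph{Strong duality} means that $\bar p=\bar d$.

\begin{proposition}\label{prop:weak}
In discrete or continuous time, suppose that $J(Z,w)<\infty$, $X\in x_0+\bar A_T$ and $U(X)\in L^1$. Then $\ip{Z_T}X$ is integrable and $\ip w{\E U(X)}\le J(Z,w)$. If equality holds, then $X$ attains the supremum defining $V_w(Z_T)$ a.s.
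\end{proposition}
\begin{proof}
We have $\ip w{U(X)}\le V_w(Z_T)+\ip{Z_T}X$. Thus $\ip{Z_T}{X-x_0}$ has integrable negative part. Apply Lemma \ref{lem:budget}(a) and take expectations.
\end{proof}

By \eqref{eq:sep}, strong duality therefore follows once $\inf_ZJ(Z,w)\le s(w)$ for every $w$. Dual variables will come from the next lemma.

\begin{lemma}\label{lem:HB}
Let $D\subseteq L^\infty(\R^d)$ be a convex cone containing $0$. Let $\Phi:L^\infty(\R^d)\to[-\infty,\infty)$ be concave and bounded near $0$, with $\sup_D\Phi\le c<\infty$. Then there is $\mu\in(L^\infty)^*$ with $\mu\le0$ on $D$ and $\Phi\le c+\mu$ everywhere.
\end{lemma}
\begin{proof}
The convex set $\{(X,r):r<\Phi(X)-c\}$ has interior points and misses the cone $D\times\R_+$. So there is $(\mu,a)\ne0$ with $ar\le\mu(X)$ on the first set and $ar\ge\mu(X)$ on the second. Hence $a\ge0$ and $\mu\le0$ on $D$. If $a=0$, then $\mu\ge0$ near $0$, which forces $\mu=0$. So $a>0$, and we divide by $a$.
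\end{proof}

We also use a consequence of monotone convergence. If $Q$ is countable and $\psi(\cdot,x)\in L^1$ for each $x\in Q$, then
\begin{equation}\label{eq:inter}
\E\sup_{x\in Q}\psi(x)=\sup\{\E\psi(X):X\text{ takes finitely many values, all in }Q\}.
\end{equation}

\section{Duality in Portfolio Optimization}

\subsection{Real-Valued Utilities}

Our main result places no condition on the market.

\begin{theorem}\label{thm:main}
Let $U$ satisfy Assumption \ref{as:real}. In every conic market, in discrete or continuous time, $\bar p=\bar d$ and
\[
s(w)=\min_{Z\in\Z}J(Z,w)\in(-\infty,\infty]\qquad\text{for all }w\in C^+\setminus\{0\}.
\]
The values $\bar p$ and $s(w)$ do not change if $A_T$ is replaced by $B$ or by $\bar A_T$.
\end{theorem}
\begin{proof}
On a cube, a finite concave function is bounded in absolute value by three times the largest of its absolute values at the center and the vertices. Since $C^+$ spans $\R^m$, it follows that $U(X)\in L^1$ for bounded $X$. It also follows that
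\[
\Phi(X)=\E\ip w{U(x_0+X)}
\]
is concave and bounded on bounded subsets of $L^\infty$. Let $c=\sup_B\Phi$. By Proposition \ref{prop:weak} and \eqref{eq:sep}, it suffices to find $Z\in\Z$ with $J(Z,w)\le c$. If $c=\infty$, take $Z=0$. Otherwise take $\mu$ from Lemma \ref{lem:HB} with $D=B$.

We claim that $\mu$ is countably additive. If $G_n\downarrow\emptyset$ and $\rho\in\R$, then
\[
\rho\,\mu(e^i1_{G_n})\ge\Phi(\rho e^i1_{G_n})-c\longrightarrow\Phi(0)-c.
\]
Divide by $|\rho|$ and let $\rho\to\infty$ and $\rho\to-\infty$. This gives $\mu(e^i1_{G_n})\to0$. Hence $\mu=\E\ip Y\cdot$ for some $Y\in L^1$, and $Y=Z_T$ for some $Z\in\Z$ by Lemma \ref{lem:polar}. For every bounded $X$, the inequality $\Phi\le c+\mu$ at $X-x_0$ reads
\[
\E[\ip w{U(X)}-\ip{Z_T}X]+\E\ip{Z_T}{x_0}\le c.
\]
Now \eqref{eq:inter} gives $J(Z,w)\le c$.
\end{proof}

Under Assumption \ref{as:BL}, in discrete time, put
\[
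\mathcal I=\{\E U(X):X\in x_0+\bar A_T,\ U(X)\in L^1\}-\R^d_+.
\]
This set is convex. Indeed, the utility of a convex combination lies between the same combination of the utilities and their coordinate-wise maximum. The analogous set for $A_T$ is convex as well. By Theorem \ref{thm:main}, $\bar d=-\operatorname{cl}\mathcal I$.

\begin{corollary}\label{cor:foc}
Under Assumption \ref{as:BL}, let $X$ be a minimizer of \eqref{P} or of the relaxed problem. Then there are $w\gg0$ and a consistent pricing process $Z$ such that $J(Z,w)<\infty$ and $Z_T^i=w_iu_i'(X^i)$ for all $i$.
\end{corollary}
\begin{proof}
A supporting hyperplane at $\E U(X)$ gives a nonzero $w\ge0$ with $\ip w{\E U(X)}=s(w)$. Let $Z$ attain the dual minimum. The equality case of Proposition \ref{prop:weak} gives $Z_T^i=w_iu_i'(X^i)$. Thus $Z_T\ne0$ a.s., so $Z_T\gg0$ and $w\gg0$.
\end{proof}

\subsection{Utilities with Restricted Domain}

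When the utility may equal $-\infty$, the number of assets matters.

\begin{theorem}\label{thm:class}
Let $U$ satisfy Assumption \ref{as:comp}, and let time be discrete.
\begin{enumerate}
\item[(a)] If $d\ge3$ and $T\ge2$, then strong duality holds in every arbitrage-free market if and only if $U$ is real-valued.
\item[(b)] If $d=2$ and neither $u_1$ nor $u_2$ is real-valued, then strong duality holds in every arbitrage-free market.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:class} leave one component-wise case undecided: two assets with exactly one real-valued coordinate.

Part (a) follows from Theorem \ref{thm:main} and the market in Section \ref{ex:gap}. For (b) we use Grigoriev's theorem \cite{Gri}: if $d=2$, no arbitrage implies that a consistent pricing process exists. We also use the Yosida--Hewitt decomposition \cite{YH}. A positive functional $\mu$ on $L^\infty(\F;\R^2)$, restricted to $L^\infty(\F_t;\R^2)$, has the form
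\[
\mu=\E\ip{Y_t}\cdot+\sigma_t,\qquad Y_t\in L^1(\F_t;\R^2_+),\quad\sigma_t\ge0.
\]
Here $\sigma_t$ vanishes on variables supported in $G_t^n$, for some sets $G_t^n\in\F_t$ that increase to $\Omega$ a.s.

The next lemma replaces $\mu$ by a martingale at almost no cost. Supermartingales such as $(Y_t)$ are familiar from \cite{CO}. The backward tightening of spreads and the forward extension of prices follow ideas from \cite{Gri,Ras}.

\begin{lemma}\label{lem:dom}
Let $d=2$, let $Z^0$ be a consistent pricing process, and let $\mu\in(L^\infty)^*$ be nonpositive on $A_T\cap L^\infty$. For every $\varepsilon>0$ there is $Z\in\Z$ with
\[
Z_T\ge Y_T,\qquad Z_0=Y_0+T\varepsilon Z_0^0.
\]
\end{lemma}
\begin{proof}
Note that $\mu$ is positive, since $A_T$ contains $-L^\infty(\R^2_+)$. For $y\in\R^2_+$ write $|y|=y^1+y^2$, and call $y^2/|y|$ the slope of $y$. Put
\[
\Gamma(b,a)=\{y\in\R^2_+:b|y|\le y^2\le a|y|\}.
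\]
Then $K_t^+=\Gamma(b_t,a_t)$, where $b_t=1/(1+\pi_t^{21})$ and $a_t=\pi_t^{12}/(1+\pi_t^{12})$.

Set $\tilde a_T=a_T$ and $\tilde b_T=b_T$. For $t<T$, let $\alpha_t$ be the least $\F_t$-measurable majorant of $\tilde a_{t+1}$, and let $\beta_t$ be the greatest $\F_t$-measurable minorant of $\tilde b_{t+1}$. Define
\[
\tilde a_t=a_t\wedge\alpha_t,\qquad\tilde b_t=b_t\vee\beta_t,\qquad P_t=\Gamma(\tilde b_t,\tilde a_t),\qquad Q_t=\Gamma(\beta_t,\alpha_t).
\]
Then $P_t=K_t^+\cap Q_t$ and $P_{t+1}\subseteq Q_t$. Backward induction gives $Z_t^0\in P_t$. In particular $\tilde b_t\le\tilde a_t$.

\emph{Step 1: $Y_t\in P_t$ and $\Delta_t:=Y_t-\E[Y_{t+1}|\F_t]\in Q_t$.}
Let $g(c)=(c,c-1)$, so that $\ip{g(c)}y=c|y|-y^2$. Let $\mathcal E_t$ be the convex cone generated by $fe^1$, $fe^2$, $fg(\tilde a_t)$ and $-fg(\tilde b_t)$, with $f\in L^\infty_+(\F_t)$. Since $g(c')-g(c)=(c'-c)\one$, the cone $\mathcal E_{t+1}$ contains $fg(\alpha_t)$ and $-fg(\beta_t)$ for such $f$. Also $g(a_t)$ and $-g(b_t)$ lie in $K_t$. Splitting according to which term attains $\tilde a_t$ or $\tilde b_t$, backward induction gives $-\mathcal E_t\subseteq A_T$. Hence $\mu\ge0$ on $\mathcal E_t$.

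For $\eta\in\mathcal E_t$ we obtain
\[
\E\ip{Y_t}\eta=\lim_n\mu(\eta1_{G_t^n})\ge0,\qquad\sigma_t(\eta)=\lim_n\mu(\eta1_{\Omega\setminus G_t^n})\ge0.
\]
The first inequality says that $Y_t\in P_t$. If $\eta\in\mathcal E_{t+1}$ is $\F_t$-measurable, the second inequality at time $t+1$ gives
\[
\E\ip{Y_t}\eta=\lim_n\mu(\eta1_{G_t^n})\ge\lim_n\E\ip{Y_{t+1}}{\eta1_{G_t^n}}=\E\ip{Y_{t+1}}\eta.
\]
Taking $\eta=fe^i$, $fg(\alpha_t)$ and $-fg(\beta_t)$ shows that $\Delta_t\in Q_t$.

\emph{Step 2: for $\Delta\in L^1(\F_t;Q_t)$ there is $W\in L^1(\F_{t+1};P_{t+1})$ with $\E[W|\F_t]=\Delta+\varepsilon Z_t^0$.}
Let $y=\Delta+\varepsilon Z_t^0$. Let $c$ and $c^0$ be the slopes of $y$ and $Z_t^0$. On $\{c=c^0\}$ take $W=|y|Z_{t+1}^0/|Z_t^0|$.

On $\{c>c^0\}$ we have $\alpha_t\ge c>c^0$, so
\[
|y|(\alpha_t-c)=\ip{g(\alpha_t)}y\ge\varepsilon|Z_t^0|(\alpha_t-c^0)>0.
\]
By the minimality of $\alpha_t$, it follows that $\PP[\tilde a_{t+1}>c\,|\F_t]>0$ on this set. There the vector
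\[
W'=(1-\tilde a_{t+1},\tilde a_{t+1})1_{\{\tilde a_{t+1}>c\}}\in P_{t+1}
\]
has a nonzero conditional expectation of slope greater than $c$. So $y$ is a combination of $\E[W'|\F_t]$ and $Z_t^0$ with nonnegative $\F_t$-measurable coefficients. Let $W$ be the same combination of $W'$ and $Z_{t+1}^0$. The set $\{c<c^0\}$ is treated symmetrically, using $\tilde b_{t+1}$. The resulting $W$ is nonnegative with conditional expectation $y$, so it is integrable.

\emph{Step 3.} Put $W_0=0$. Since $P_t\subseteq Q_t$, Step 2 gives successively $W_{t+1}\in L^1(\F_{t+1};P_{t+1})$ with
\[
\E[W_{t+1}|\F_t]=W_t+\Delta_t+\varepsilon Z_t^0.
\]
Then $Z_t=Y_t+W_t+(T-t)\varepsilon Z_t^0$ is a martingale with values in $P_t\subseteq K_t^+$, and it has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}(b)]
After a translation, $\dom U$ has closure $\R^2_+$ and $x_0\gg0$. Then $V_w$ is nonincreasing. Fix $w$ with $s(w)<\infty$. For bounded $X$, let $\Phi(X)=\E\ip w{U(x_0+X)}$ if $U(x_0+X)\in L^1$, and $\Phi(X)=-\infty$ otherwise. Take $\mu$ from Lemma \ref{lem:HB} with $D=A_T\cap L^\infty$ and $c=s(w)$.

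Let $X\gg0$ take finitely many values, and put $X_n=X1_{G_T^n}+\delta\one1_{\Omega\setminus G_T^n}$ with $\delta>0$. The inequality $\Phi\le s(w)+\mu$ at $X_n-x_0$ reads
\[
\E[\ip w{U(X_n)}-\ip{Y_T}{X_n}]+\mu(x_0)\le s(w)+\delta\sigma_T(\one).
\]
Let $n\to\infty$, then $\delta\to0$, and apply \eqref{eq:inter}. This gives $\E V_w(Y_T)+\mu(x_0)\le s(w)$. Moreover $\E\ip{Y_0}{x_0}\le\mu(x_0)$. With $Z^0$ from Grigoriev's theorem and $Z$ from Lemma \ref{lem:dom}, we conclude that
\[
J(Z,w)\le s(w)+T\varepsilon\,\E\ip{Z_0^0}{x_0}.
\]
Since $\varepsilon$ is arbitrary, $\inf_ZJ(Z,w)\le s(w)$.
\end{proof}

\subsection{Attainment}

We return to the utilities of Assumption \ref{as:BL}, in discrete time. The definition of $\bar p$ involves a closure, so strong duality alone does not say that points of $\bar d$ come from portfolios.

Call a market \emph{viable} if $J(Z,w)<\infty$ for some consistent pricing process $Z$ and some $w\gg0$. By Corollary \ref{cor:foc}, this is necessary for a minimizer to exist. On a finite probability space it is equivalent to no arbitrage \cite{KS01}. The asymptotic elasticity conditions of \cite{KrS,Sch01} are
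\[
(E^+)\quad\limsup_{x\to\infty}\frac{xu'(x)}{u(x)}<1,\qquad\qquad(E^-)\quad\liminf_{x\to-\infty}\frac{xu'(x)}{u(x)}>1.
\]

\begin{theorem}\label{thm:attain}
Let $U$ satisfy Assumption \ref{as:BL} and let $T\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] Either all $u_i$ satisfy $(E^+)$, or all $u_i$ satisfy $(E^-)$.
\item[(ii)] For every viable market and every $x_0$, we have $\bar d=\bigcup_{X\in x_0+\bar A_T}F(X)$.
\item[(iii)] For every viable market and every $x_0$, the relaxed problem has a solution.
\end{enumerate}
If (i) fails, then (ii) and (iii) fail in a market with robust no arbitrage, where $\bar A_T=A_T$.
\end{theorem}

Let $v_i(y)=\sup_x\{u_i(x)-xy\}\ge0$, so that $V_w(y)=\sum_iw_iv_i(y^i/w_i)$ for $w\gg0$. The proof needs a standard growth estimate \cite{KrS,Sch01}.

\begin{lemma}\label{lem:growth}
If $u_i$ satisfies $(E^+)$ and $0<\lambda\le1$, or if it satisfies $(E^-)$ and $\lambda\ge1$, then there is a constant $L$ with $v_i(\lambda y)\le L(1+v_i(y))$ for all $y>0$.
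\end{lemma}
\begin{proof}
For $y=u_i'(x)$ we have $v_i(y)=u_i(x)-xy$ and $v_i'(y)=-x$. Hence $|yv_i'(y)|\le\kappa v_i(y)$ for some constant $\kappa$, on an interval $(0,y_0]$ under $(E^+)$ and on an interval $[y_0,\infty)$ under $(E^-)$. Integration gives the estimate on that interval. For the remaining $y$, the point $\lambda y$ lies between $y$ and $\lambda y_0$, and convexity applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
(i)$\Rightarrow$(ii). We must show that $\mathcal I$ is closed. Let $(Z,w)$ be as in the definition of viability, and put
\[
\Lambda_i=\{\lambda>0:\E v_i(\lambda Z_T^i)<\infty\}.
\]
By Lemma \ref{lem:growth}, either every $\Lambda_i$ contains $(0,1/w_i]$, or every $\Lambda_i$ contains $[1/w_i,\infty)$.

Take a convergent sequence $z_n\le\E U(X_n)$ with $X_n\in x_0+\bar A_T$. The vectors $\E U(X_n)$ are bounded below and satisfy $\ip w{\E U(X_n)}\le J(Z,w)$. So we may assume that they converge to some $z$. It suffices to find $X\in x_0+\bar A_T$ with $U(X)\in L^1$ and $\E U(X)\ge z$.

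For $\lambda\in\Lambda_i$, consider the nonnegative convex function
\[
D_i^\lambda(x)=v_i(\lambda Z_T^i)+\lambda Z_T^ix-u_i(x).
\]
Its nonnegativity shows that each $Z_T^iX_n^i$ has integrable negative part, and that $\E[Z_T^iX_n^i]$ is bounded below. By Lemma \ref{lem:budget}(a), the sum of these expectations over $i$ is bounded above. Along a subsequence, therefore, $\E[Z_T^iX_n^i]\to\beta_i\in\R$ for each $i$. It follows that $D_i^\lambda(X_n^i)$ is bounded in $L^1$. Subtracting these sequences for two values of $\lambda$, a device also used in \cite{PP1}, shows that $Z_T^iX_n^i$ is bounded in $L^1$.

Since $Z_T\gg0$, Koml\'os' theorem gives a further subsequence whose Ces\`aro means converge a.s.\ to some $X\in x_0+\bar A_T$, with $Z_T^iX^i\in L^1$. By convexity and Fatou's lemma,
\[
\E D_i^\lambda(X^i)\le\E v_i(\lambda Z_T^i)+\lambda\beta_i-z^i.
\]
Thus $U(X)$ is integrable and, with $\delta_i=\beta_i-\E[Z_T^iX^i]$,
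\begin{equation}\label{eq:loss}
z^i-\E u_i(X^i)\le\lambda\delta_i\qquad\text{for all }\lambda\in\Lambda_i.
\end{equation}
In the first case of (i), let $\lambda\to0$. In the second case, letting $\lambda\to\infty$ shows that every $\delta_i\ge0$. But Lemma \ref{lem:budget}(b), applied to the Ces\`aro means minus $x_0$, gives $\sum_i\delta_i\le0$. So every $\delta_i$ is zero. In both cases \eqref{eq:loss} yields $z\le\E U(X)$.

(ii)$\Rightarrow$(iii). Here $\mathcal I$ is closed, and $\ip w\cdot$ is bounded above on it for some $w\gg0$. For $z\in\mathcal I$, the set $\mathcal I\cap(z+\R^d_+)$ is therefore compact. A point of this set that maximizes $\ip w\cdot$ is maximal in $\mathcal I$, so it equals $\E U(X)$ for a minimizer $X$. Hence $\bar d$ is the union of the sets $F(X)$ over all minimizers, and the minimizers form a solution. This argument applies to each viable market separately.

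The implication (iii)$\Rightarrow$(i) and the last assertion follow from Section \ref{ex:sol}.
\end{proof}

\section{Two Examples}

Both markets have two periods; for larger $T$, repeat the last date. In both, $\Omega=\{1,2,\dots\}\times\{+,-\}$. The $\sigma$-algebra $\F_0$ is trivial, $\F_1$ reveals the integer $k$, and $\F_2$ reveals everything. We write $\E_k$ for expectation given $k$.

\subsection{A Duality Gap without Arbitrage}\label{ex:gap}

Let $d\ge3$, let $U$ satisfy Assumption \ref{as:comp}, and suppose that $u_1$ is not real-valued. After translations, $x_0=0$, $U(0)=0$, and $u_1=-\infty$ on $(-\infty,-r)$ for some $r>0$. Choose $N_k\ge k$ such that $u_l(-N_k/k)\le-2^kN_k$ for all $l$. Set
\[
\PP[k]=2^{-k},\qquad\PP[+|k]=\frac1{2N_k+1}.
\]
Assets $3,\dots,d$ always have price $1$. The first two assets have the following prices or bid-ask intervals.
\[
\begin{array}{c|cccc}
&t=0&t=1&t=2,\ (k,+)&t=2,\ (k,-)\\\hline
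\text{asset }1&2&[1,1+N_k]&1+N_k&1/2\\
\text{asset }2&1&[1,2]&2&1-1/(2N_k)
\end{array}
\]
For $l\ne l'$, let $\pi_t^{ll'}$ be the ask price of $l'$ divided by the bid price of $l$. Let $S$ be the price vector at time $2$. Then $\E_kS=\one$, and both $\one$ and $S(k,+)$ lie in $K_1^+$.

Let $X=\xi_0+\xi_1+\xi_2\in A_2$ and $\gamma=-\xi_0^1$. Since $\ip{\one+e^1}{\xi_0}\le0$, we have
\begin{align}
\E_k\ip SX&\le\ip\one{\xi_0}\le\gamma,\label{eq:g1}\\
\ip SX(k,+)&\le\ip{S(k,+)}{\xi_0}=-\gamma N_k+O(1)\qquad(k\to\infty).\label{eq:g2}
\end{align}
If $X\ge0$, then \eqref{eq:g2} gives $\gamma\le0$, and \eqref{eq:g1} gives $X=0$. So there is no arbitrage.

Next let $Z\in\Z$. We have $Z_0^2=Z_0^3$ and $Z_1^2\ge Z_1^3$, so $Z_1^2=Z_1^3$. At time $2$ we have $Z_2^1-Z_2^3=N_k(Z_2^2-Z_2^3)$. Hence $Z_1^1=Z_1^3$ and $Z_0^1=Z_0^3$. But $Z_0^1=2Z_0^3$, so $Z=0$. Consequently $\bar d$ contains $-U(x)$ for every $x\in\dom U$, and strong duality would force
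\begin{equation}\label{eq:g3}
s(\one)=\sum_lu_l(\infty).
\end{equation}

Suppose that $X\in A_2$ and $U(X)\in L^1$, so that $X^1\ge-r$. If $\gamma>r$, then \eqref{eq:g2} gives
\[
\sum_{l\ge2}S^lX^l(k,+)\le-(\gamma-r)N_k+O(1).
\]
For every large $k$, some coordinate then satisfies $X^l(k,+)\le-N_k/k$. The point $(k,+)$ contributes at least $N_k/(2N_k+1)\ge1/3$ to $\E\sum_lu_l(X^l)^-$. This contradicts integrability, so $\gamma\le r$.

By \eqref{eq:g1}, it follows that $\ip\one{\E U(X)}\le r+\E\sum_lv_l(S^l)$, with $v_l$ defined as before. The right side is finite. Indeed, each $v_l$ is bounded on $[1/2,2]$, and $v_1(y)\le v_1(1/2)+ry$ for $y\ge1/2$. Thus $s(\one)<\infty$.

If \eqref{eq:g3} held, every $u_l$ would be bounded above. A maximizing sequence would then tend to $+\infty$ in every coordinate at every point of $\Omega$. This contradicts $\E_k\ip SX\le r$. Therefore $\bar p\ne\bar d$, which completes the proof of Theorem \ref{thm:class}(a).

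\subsection{A Viable Market without a Solution}\label{ex:sol}

Let $U$ satisfy Assumption \ref{as:BL}. Suppose that $u_i$ fails $(E^+)$ and $u_j$ fails $(E^-)$, where possibly $i=j$. Take $x_0=0$. As in the counterexamples of \cite{KrS,Sch01}, we exploit long intervals on which the utility is almost linear.

There are arbitrarily large $a_k,b_k$ such that, with $y_k=u_i'(a_k)$ and $\eta_k=u_j'(-b_k)$,
\begin{equation}\label{eq:lin}
\Big|\frac{u_i(ra_k)}{ra_ky_k}-1\Big|\le\frac1{2k},\qquad\Big|\frac{u_j(-rb_k)}{-rb_k\eta_k}-1\Big|\le\frac1{2k}\qquad(1\le r\le k2^k).
\end{equation}
To see this, let $u=u_i$ and $A>0$, or $u=u_j$ and $A<0$. Given $\delta>0$, we can choose $|A|$ arbitrarily large with $u(A)-Au'(A)\le\delta|A|u'(A)$. The concave function $g(x)=u(x)-xu'(A)$ vanishes at $0$ and is maximal at $A$. So for $R=k2^k$ and $x$ between $A/R$ and $A$,
\[
0\le xg'(x)\le g(x)\le R\delta|x|u'(A).
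\]
Thus both $u(x)/x$ and $u'(x)$ are within $R\delta u'(A)$ of $u'(A)$. Take $\delta$ small and let $a_k$, respectively $b_k$, be $|A|/R$.

A bounded $u_i$ would satisfy $(E^+)$, because $xu_i'(x)\le2(u_i(x)-u_i(x/2))$. So $u_i$ is unbounded, and we may arrange that $a_ky_k\ge2^{k+1}$, $b_k\eta_k\ge2^{k+1}$ and $b_k\ge k$. Define
\[
\hat X(k,+)=a_ke^i,\qquad\hat X(k,-)=-b_ke^j,\qquad Z_2^l=u_l'(\hat X^l).
\]
Choosing $b_k$ large after $a_k$ makes $Z_2(k,+)$ and $Z_2(k,-)$ linearly independent. Define $q_k=\PP[+|k]$ and $\nu_k$ by
\[
q_ka_ky_k=(1-q_k)b_k\eta_k=\nu_k.
\]
Then $\nu_k\ge2^k$. With a normalizing constant $c$, let
\[
p_k=\PP[k]=\begin{cases}c/(k\nu_k)&\text{if }i=j,\\c2^{-k}/\nu_k&\text{if }i\ne j.\end{cases}
\]
In both cases $\sum_kp_k\nu_k/k<\infty$. Since $b_k\ge k$, this shows that $Z_2$ is integrable. By \eqref{eq:lin} and $v_l(u_l'(0))=0$, it also shows that $\bar v:=\E V_\one(Z_2)$ is finite.

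Put $Z_t=\E[Z_2|\F_t]$. For $l\ne l'$ let
\[
\pi_0^{ll'}=2Z_0^{l'}/Z_0^l,\qquad\pi_t^{ll'}=Z_t^{l'}/Z_t^l\quad(t=1,2).
\]
This market is viable. Each $Z_t$ lies in the relative interior of $K_t^+$, so robust no arbitrage holds and $A_2$ is closed \cite[Theorems 1.7 and 2.1]{Sch04}.

Let $X$ be a minimizer, and let $w$ and $Z'$ be given by Corollary \ref{cor:foc}. For $t=1,2$, the vector $Z_t'$ is a multiple of $Z_t$. By the martingale property and linear independence, the two multiples agree and depend only on $k$. So for some $\rho_k>0$,
\begin{equation}\label{eq:rho}
w_lu_l'(X^l(k,\pm))=\rho_ku_l'(\hat X^l(k,\pm))\qquad\text{for all }l.
\end{equation}

\emph{The case $i=j$.} If $\rho_k\le w_i$, then $X^i(k,+)\ge a_k$. Otherwise $X^i(k,-)\le-b_k$. Either way, \eqref{eq:lin} gives $\E_k|u_i(X^i)|\ge\nu_k/2$. Since $\sum_kp_k\nu_k=\infty$, this contradicts $U(X)\in L^1$. So there is no minimizer, and hence no solution.

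\emph{The case $i\ne j$.} We show that the minimizers miss a whole ray of $\bar p$.

Every $X'$ with $\E_k\ip{Z_2}{X'}=0$ for all $k$ lies in $A_2$. Indeed, linear independence gives an $\F_1$-measurable $\xi_1$ with $\ip{Z_2}{\xi_1}=\ip{Z_2}{X'}$. Then $\ip{Z_1}{\xi_1}=0$ and $\ip{Z_2}{X'-\xi_1}=0$, so $\xi_1\in-K_1$ and $X'-\xi_1\in-K_2$. In particular, $A_2$ contains every $\F_1$-measurable multiple of $\hat X$.

Now $\sum_kp_k\nu_k<\infty$, so $U(\hat X)$ is integrable. Put $\hat z=\E U(\hat X)$. Fix $\theta\ge1$, and multiply $\hat X$ by $\theta2^k$ on a single atom $k\ge\theta$ of $\F_1$. By \eqref{eq:lin}, as $k\to\infty$ the expected utility tends to
\[
z_\theta=\hat z+c\theta(e^i-e^j).
\]
Thus $-z_\theta\in\bar p$ for every $\theta\ge1$. In particular, $s(w)<\infty$ forces $w_i\le w_j$. For a minimizer $X$, equation \eqref{eq:rho} therefore gives
\begin{equation}\label{eq:impl}
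X^i(k,+)>a_k\quad\Longrightarrow\quad X^j(k,-)>-b_k.
\end{equation}

Write $X=\xi_0+\xi_1+\xi_2$, $z=\E U(X)$ and $\Delta=\bar v-\ip\one z$. Below, $\kappa$ and $L$ denote positive constants that do not depend on $X$. We have $\E_k\ip{Z_2}X\le\ip{Z_1}{\xi_0}$. Since $Z_0$ is interior to $K_0^+$, we also have $\ip{Z_0}{\xi_0}\le-\kappa\|\xi_0\|$. So the variables $D_l=v_l(Z_2^l)+Z_2^lX^l-u_l(X^l)\ge0$ satisfy
\[
\E\sum_lD_l+\kappa\|\xi_0\|\le\Delta.
\]
Where $\hat X^l=0$, we have $D_l=u_l'(0)X^l-u_l(X^l)$. This is a convex function of $X^l$ that vanishes only at $0$, so $|X^l|\le L(1+D_l)$ there. With $\Theta=\sum_{l:\hat X^l=0}Z_2^l|X^l|$, it follows that
\[
\E\Theta+\|\xi_0\|\le L(1+\Delta).
\]
Next,
\[
q_ky_kX^i(k,+)\le\nu_k+\|Z_1\|\,\|\xi_0\|+\E_k\Theta.
\]
This is clear if $X^i(k,+)\le a_k$. Otherwise it follows from \eqref{eq:impl} and $\E_k\ip{Z_2}X\le\ip{Z_1}{\xi_0}$. Hence
\[
\E_ku_i(X^i)\le\E_kv_i(Z_2^i)+\nu_k+\|Z_1\|\,\|\xi_0\|+2\E_k\Theta.
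\]
Multiplying by $p_k$ and summing, we find that every minimizer satisfies
\[
z^i\le L(1+\bar v-\ip\one z).
\]
This inequality defines a closed half-space that is stable under subtracting $\R^d_+$. It fails at $z_\theta$ for large $\theta$, because $\ip\one{z_\theta}$ is constant while $z_\theta^i\to\infty$. So the infimum of $F$ over all minimizers omits a point of $\bar p$, and there is no solution. This completes the proof of Theorem \ref{thm:attain}.

\end{document}
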